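# Sharp Trade-off Between Transient Error and Noise Sensitivity in Adaptive Pole Placement Control of Plants with Unmatched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how closely an adaptive controller can follow the known-parameter pole placement loop under noise of small amplitude $\varepsilon$. The plants are linear, continuous-time and belong to a compact family. Initial states and references are bounded. Keeping the state within a small distance $\delta$ of the ideal trajectory costs a worst-case ultimate error of order $\varepsilon/\delta^{\nu}$, and the least possible peak error is of order $\varepsilon^{1/(\nu+1)}$. For single-input plants of order $n$, the exponent is $\nu=m$ for strict-feedback plants with uncertainty $m$ integrators away from the control, $\nu=n$ for state feedback of plants with zeros, and $\nu=2n-1$ for output feedback with $n\ge2$. The lower bounds hold for all deterministic causal controllers, provided the family contains an explicit one-parameter segment of plants. For $\nu=n$ the limit is attained by a least-squares controller that needs no excitation assumption and knows neither the family nor $\varepsilon$. We also prove, allowing multivariable plants, that in this regime a compact family is, up to constants, no harder to control than its hardest pair of plants.

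## I. Introduction

Adaptive pole placement control (APPC) is a standard way to handle plants that violate the matching conditions or have unstable zeros [2]. Its ideal is to reproduce the closed loop that one would design if the parameters were known. Glushchenko and Lastochkin [1] make this ideal explicit. Their reference model depends on the unknown plant, so it cannot be implemented and the tracking error cannot be measured. They nevertheless obtain exponential convergence of this error, assuming noise-free data and a finitely exciting (FE) regressor. Their motives are good transients and bounded errors under disturbances. This paper asks how far these two aims are compatible.

One line of research weakens the excitation requirements. Concurrent and composite learning [3], [4] replace persistent excitation by FE. For matched plants, data informativity yields necessary and sufficient conditions for gain convergence [5], and the limiting gain error under process noise is described in [6]. These works do not determine how much transient error must be spent to obtain informative data.

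A second line makes the transient arbitrarily good, by switching [7], fast adaptation [8], or rapid alternation of estimation and control phases [9], [10]. In particular, Miller [10] approaches known-parameter performance on a compact set of plants. These are achievability results, and they do not say what noise sensitivity is unavoidable.

A third line studies fundamental limits. Minimax adaptive control treats quadratic gains in discrete time [11]. Ho [12] finds the exact minimax peak for a scalar discrete-time plant with an unknown pole. Minimax laws for stochastic problems appear in [13], [14], and the conflict between speed and accuracy of identification is studied in [15]. We know of no earlier matching upper and lower bounds on the deviation from the ideal APPC loop.

The contributions are as follows. They concern compact families, bounded initial states and references, and small noise.

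1. An explicit single-input state-feedback controller gives $|e(t)|\le C(\delta e^{-\lambda t}+\varepsilon\delta^{-n})$ whenever $\varepsilon\le c\delta^{n+1}$. It needs no FE assumption, and its input is bounded uniformly in $\delta$ (Theorem 1).
2. Up to constants, a small error envelope is achievable for a family if and only if it is achievable for each pair of its plants. This covers multivariable plants and output feedback (Theorem 2).
3. The optimal trade-off between transient and ultimate error is found for three classes of single-input APPC problems, under a richness condition on the family (Theorem 3).

The lower bound on the ultimate error rests on one observation. If a controller stays within $\delta$ of the ideal loop, then a bounded *reference* can cancel all of its probing on time scales longer than $\delta$. Cancellation of probing that lies below the disturbance level is used in [12]. Here the cancelled probing can be far above the noise.

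Several ingredients are borrowed. Two-point characterizations of minimax rates come from statistics [16]. Control based on a model consistent with the data is developed in [17], and storage of selected data in [3]. Making the filtered input equal the estimated gain times the filtered regressor goes back to [18]. The rate $\varepsilon^{1/(m+1)}$ is familiar from robust differentiation [19], although here the whole state is measured and only constant parameters are unknown.

Section II states the problem, Section III presents the results, and Section IV applies them to the plant of [1]. The proofs are in the Appendix.

### A. Notation

The Euclidean norm and its induced matrix norm are written $|\cdot|$, the unit vectors are $\mathbf e_i$, and $s=d/dt$. Filters start from zero. For fixed $l>\lambda>0$, put $\bar f=\frac1{s+l}f$ and

$$
\|f\|_t=\sup_{\tau\le t}|f(\tau)|,\qquad \|f\|=\|f\|_\infty,\qquad [f]_t=\sup_{\tau\le t}e^{-\lambda(t-\tau)}|f(\tau)|.
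$$

The root mean square of $f$ on an interval $I$ is $\langle f\rangle_I$.

The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the plant family and the fixed design data. They never depend on $\delta,\rho,\varepsilon,t$ or the controller.

## II. Problem Statement

Consider the plant

$$
\dot x=Ax+Bu+d,\qquad y=Hx+v,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^{n_u}, \tag{1}
$$

where $y$ is the measurement. With known parameters one would apply

$$
u=\theta^{\rm T}\omega=K_xw+K_rr,\qquad \omega=\mathrm{col}(w,r),\qquad w=\mathrm{col}(\zeta,y). \tag{2}
$$

Here $r\in\mathbb R^{n_u}$ is the reference, and $\dot\zeta=F\zeta+G_uu+G_yy$ is a known filter with Hurwitz $F$. Under state feedback, $H=I$ and $\zeta$ is absent.

A *model* is a tuple $p=(A,B,H,\theta)$. The true model belongs to a family $\mathcal P$.

**Assumption 1.** *The family $\mathcal P$ is compact. For each model, $B$ has full column rank, $K_r$ is invertible, and the state matrix $A_\Sigma$ of the loop (1), (2) is Hurwitz.*

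The rate $\lambda$ is taken strictly below the stability margins of $F$ and of all $A_\Sigma$.

**Definition 1.** *A run of $p$ with noise level $\varepsilon$ is a solution of (1), together with a reference, such that*

$$
|x(0)|\le1,\qquad \|r\|\le1,\qquad \|d\|\le\varepsilon,\qquad\|v\|\le\varepsilon.
$$

*The signals $u,r,d$ are measurable, $u$ is locally bounded, and $v$ is continuous. The pair $(u,y)$ is the record of the run. A run is ideal if it is noise-free and obeys (2). A model $\varepsilon$-explains a record on $[0,t]$ if it has a run with noise level $\varepsilon$ and that record on $[0,t]$.*

As in [1], the reference model is the ideal loop of the true plant. Let $x_{ref},w_{ref},u_{ref}$ belong to the ideal run with the same $x(0)$ and $r$, and put $e=x-x_{ref}$.

A *controller* is any deterministic causal map $(y,r)\mapsto u$ for which the closed loops under consideration have unique solutions on every interval $[0,t]$.

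**Definition 2.** *The triple $(\delta,\rho,\varepsilon)$ is achievable for $\mathcal P$ if one controller ensures*

$$
|e(t)|\le\delta e^{-\lambda t}+\rho\qquad\forall t\ge0 \tag{3}
$$

*in all closed-loop runs with noise level $\varepsilon$, for all $p\in\mathcal P$.*

Three single-input classes are of particular interest. Let $\chi$ be the desired monic Hurwitz polynomial of degree $n$, and let $h^{\rm T}x$ be the controlled output. Write

$$
a(s)=\det(sI-A),\qquad b(s)=h^{\rm T}\mathrm{adj}(sI-A)B.
$$

In each class $K_r=\chi(0)/b(0)$, which gives unit static gain. Each class comes with an exponent $\nu$ and a notion of a *rich* family. Richness is needed only for the lower bounds.

**Class S (state feedback), $\nu=n$.** The pair $(A,B)$ lies in the open set $\mathcal D$ of controllable pairs with $b(0)\ne0$, and $\det(sI-A-BK_x)=\chi(s)$. This is the design of [1]. A family is rich if it contains a plant with $\deg b\ge1$, together with all small perturbations of its matrix $A$.

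**Class F$_m$ (strict feedback of depth $m\le n-1$), $\nu=m$.** This is the subclass of S with $h=\mathbf e_1$ and noise-free dynamics

$$
\dot x_i=g_ix_{i+1}+\sum_{j\le i}a_{ij}x_j,\qquad g_i\ne0,\qquad x_{n+1}:=u,
$$

whose first $n-m-1$ equations are the same for all models. Matched uncertainty is the case $m=0$. A family is rich if it contains a plant together with all small perturbations of its $g_{n-m}$.

**Class O (output feedback, $n\ge2$), $\nu=2n-1$.** Here $H=h^{\rm T}$, the plant is in observer canonical form, $a$ and $b$ are coprime, and $b(0)\neq0$. For a fixed monic Hurwitz $\Lambda$ of degree $n-1$, the law (2) is

$$
u=\frac{\Lambda-P_u}{\Lambda}u-\frac{P_y}{\Lambda}y+K_rr,\qquad aP_u+bP_y=\chi\Lambda,
$$

with $P_u$ monic of degree $n-1$ and $\deg P_y\le n-1$ (cf. [2]). A family is rich if it has an interior point in the space of coefficients of $(a,b)$.

In all three classes $\theta$ is a smooth function of the plant, and compact families satisfy Assumption 1.

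**Goal.** *Determine, up to constant factors, the small achievable triples and the minimax peak error*

$$
E(\varepsilon)=\inf_{\text{controllers}}\ \sup_{p\in\mathcal P}\ \sup_{\text{runs with noise level }\varepsilon}\|e\|.
$$

**Remark 1.** If the plant is known, (2) gives $\|e\|\lesssim\varepsilon$. Anything larger is the price of adaptation.

## III. Main Result

The solution has three steps. **Step 1** constructs a controller for Class S. **Step 2** limits what any controller with a small transient can learn. **Step 3** shows that this limit is attained for every family.

All three steps use the filtered control error

$$
\sigma_p=\bar u-\theta_p^{\rm T}\bar\omega .
$$

Unlike $e$, it can be computed for every candidate model. If runs of $p$ and $q$ share their record and reference, then they share $\omega$, and

$$
\sigma_q-\sigma_p=(\theta_p-\theta_q)^{\rm T}\bar\omega. \tag{4}
$$

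**Proposition 1.** *In every run of $p\in\mathcal P$ with noise level $\varepsilon$,*

$$
|e(t)|+|w(t)-w_{ref}(t)|\lesssim[\sigma_p]_t+\varepsilon,\qquad |\sigma_p(t)|\lesssim[e]_t+\varepsilon, \tag{5}
$$

$$
|\bar\omega(t)|\lesssim\|x\|_t+|\sigma_p(t)|+\varepsilon. \tag{6}
$$

**Step 1.** Consider Class S. Choose $\delta\in(0,1]$ and let $I_k=[k\delta,(k+1)\delta)$. Apply $u=0$ on $I_0$ and $u=1$ on $I_1$. Using the filtered regression of [1], define

$$
J_k(\hat A,\hat B)=\big\langle y-l\bar y-e^{-lt}y(0)-\hat A\bar y-\hat B\bar u\big\rangle_{I_k}^2 .
$$

At time $k\delta$, $k\ge2$, let $k^*$ be the first index $j<k$ that maximizes $|y(j\delta)|$. Compute the minimum-norm least-squares estimate

$$
(\hat A,\hat B)\in\arg\min\,(J_0+J_1+J_{k^*}). \tag{7}
$$

If it lies in $\mathcal D$, let $\hat\theta$ be its pole placement gain. Otherwise keep the previous $\hat\theta$, whose initial value is arbitrary. On $I_k$ apply

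$$
u=\hat\theta^{\rm T}\omega-\delta^{-1}\big(\bar u-\hat\theta^{\rm T}\bar\omega\big). \tag{8}
$$

This controller stores a fixed number of Gram matrices. Its design uses $n,h,\chi,l,\delta$, but neither $\mathcal P$ nor $\varepsilon$.

**Theorem 1.** *For every compact $\mathcal P\subset\mathcal D$ there are $c,C$ with the following property. If $0<\delta\le1$ and $0\le\varepsilon\le c\delta^{n+1}$, then every run of (7), (8) with noise level $\varepsilon$ satisfies:*

1. $|e(t)|\le C(\delta e^{-\lambda t}+\varepsilon\delta^{-n})$ *for all $t\ge0$;*
2. $\|u\|\le C$;
3. $|\hat\theta(t)-\theta|\le C\varepsilon\delta^{-n-1}$ *for all $t\ge2\delta$.*

**Remark 2.** Without noise, $\hat\theta$ jumps to $\theta$ at time $2\delta$ and stays there, so each parameter error is nonincreasing. The initial pulse replaces the FE assumption of [1]. With noise, the tracking bound is smaller than the parameter bound by a factor $\delta$. The reason is that the worst-identified part of $A$ matters only once the state becomes large, and the window $I_{k^*}$ then identifies it more accurately.

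**Step 2.** Return to a general family. Let $S_p(t)=\int_0^tH_pe^{A_p\tau}B_p\,d\tau$ be the step response, and put

$$
\beta_T(p,q)=\max_{0\le t\le T}|S_p(t)-S_q(t)|.
$$

This measures how well a pulse of duration $T$ separates two plants.

**Proposition 2.** *There is $C_0$ with the following property. Suppose a controller ensures $\|e\|\le\delta$ in all noise-free runs of $p\in\mathcal P$, and $T:=C_0\delta\le1$. Take an ideal run of $p$ with reference $\|r^*\|\le1/2$ and regressor $\omega^*$. Suppose $q\in\mathcal P$ $\varepsilon_0$-explains its record on $[0,t_1]$, where $t_1\le\infty$.*

*Then there are a noise-free closed-loop run of $p$ and a closed-loop run of $q$ with noise level $\varepsilon_1=\varepsilon_0+C\beta_T(p,q)$ that share their record and reference on $[0,t_1]$. Their errors satisfy*

$$
|(\theta_p-\theta_q)^{\rm T}\bar\omega^*(t)|\lesssim[e_p]_t+[e_q]_t+\varepsilon_1,\qquad t\le t_1. \tag{9}
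$$

In the worst case, therefore, probing of unlimited duration reveals no more than one pulse of duration of order $\delta$.

**Step 3.** Proposition 2 suggests a condition that makes no mention of controllers.

**Definition 3.** *The pair condition $\mathrm P(\delta,\rho,\varepsilon)$ holds if*

$$
|(\theta_p-\theta_q)^{\rm T}\bar\omega(t)|\le\delta e^{-\lambda t}+\rho
$$

*for all $p,q\in\mathcal P$ with $\beta_\delta(p,q)\le\varepsilon$, all $t\geq0$, and all ideal runs of $p$ whose record on $[0,t]$ is $\varepsilon$-explained by $q$.*

**Theorem 2 (two-plant principle).** *Under Assumption 1 there is $C$ such that, for $0<\varepsilon\le\rho\le\delta\le1/C$:*

1. *if $(\delta,\rho,\varepsilon)$ is achievable for each subfamily $\{p,q\}\subset\mathcal P$, by a controller that may depend on the pair, then $\mathrm P(C\delta,C\rho,\varepsilon/C)$ holds;*
2. *if $\mathrm P(\delta,\rho,\varepsilon)$ holds, then $(C\delta,C\rho,\varepsilon/C)$ is achievable for all of $\mathcal P$, with $\|u\|\le C$.*

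For the three classes, the trade-off can be computed.

**Theorem 3.** *Let $\mathcal P$ be a compact family in Class F$_m$, S or O, with $\nu=m$, $n$ or $2n-1$, respectively. There are $c,C$ such that the following hold for $0<\delta\le c$ and $0<\varepsilon\le c$.*

1. *If $\varepsilon\le c\delta^{\nu+1}$, then $(\delta,\,C\varepsilon\delta^{-\nu},\,\varepsilon)$ is achievable, with $\|u\|\le C$.*
2. *If $\mathcal P$ is rich, then every controller that ensures $\|e\|\le\delta$ in all noise-free runs has a run with noise level $\varepsilon$ in which*
$$
\limsup_{t\to\infty}|e(t)|\ge c\min\{\delta,\ \varepsilon\delta^{-\nu}\}.
$$
3. *If $\mathcal P$ is rich, then*
$$
c\,\varepsilon^{1/(\nu+1)}\le E(\varepsilon)\le C\,\varepsilon^{1/(\nu+1)}.
$$
*For $\nu\ge1$, this lower bound already holds with $x(0)=0$, $r\equiv1$ and $d=0$.*

Thus, for rich families, the boundary of what is achievable is

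$$
(\text{ultimate error})\times(\text{transient error})^{\nu}\asymp\text{noise level}.
$$

Among these classes, only matched uncertainty allows the transient to vanish while the noise gain stays bounded.

**Remark 3.** The lower bounds allow unlimited input amplitude and knowledge of $\mathcal P$ and $\varepsilon$. Part 2 uses a reference that depends on the controller and contains frequencies of order $1/\delta$, so it is not claimed for constant setpoints. The upper bounds for Classes F$_m$ and O use the controller of Theorem 2, which knows $\mathcal P$ and $\varepsilon$ and stores the record. No computational efficiency is claimed for it.

## IV. Example

Take the plant and the desired poles of [1]:

$$
A=\begin{bmatrix}5&-2\\4&2\end{bmatrix},\qquad B=\begin{bmatrix}0\\2\end{bmatrix},\qquad\chi(s)=s^2+4s+8.
$$

Here $a(s)=s^2-7s+18$. The numerator is $b=-4$ for the output $x_1$ and $b=2s-10$ for the output $x_2$. Let the uncertain coefficients range over small intervals about these values. Theorem 3 gives the following rates. The last row uses the observer canonical realization.

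| Measured | Controlled | Uncertain | Perturbation in the lower bound | Optimal noise gain | $E(\varepsilon)$ |
|---|---|---|---|---|---|
| $x$ | $x_1$ | second equation | none needed | $1$ | $\varepsilon$ |
| $x$ | $x_1$ | $A$, $B_2$ | $A_{12}+\eta$ | $\delta^{-1}$ | $\varepsilon^{1/2}$ |
| $x$ | $x_2$ | $A$, $B_2$ | $A_{11}+\eta,\ A_{21}-\eta$ | $\delta^{-2}$ | $\varepsilon^{1/3}$ |
| $x_2$ | $x_2$ | $a$, $b$ | $a+\eta(s-2),\ b+2\eta$ | $\delta^{-3}$ | $\varepsilon^{1/4}$ |

Each perturbation changes $K_r$ by order $\eta$, so the ideal responses to a setpoint step separate like $\eta t$. The measured responses to a common step input separate only like $\eta t^2$, $\eta t^3$ and $\eta t^4$, respectively. The controller must act before the noise allows it to tell the plants apart.

## V. Conclusion

For compact plant families, bounded initial states and references, and small noise, the best approximation of the known-parameter loop is determined, up to constants, by pairs of plants. One initial pulse per input channel is all the deliberate excitation that is needed. For rich families in the three APPC classes, a transient error $\delta$ costs a noise gain of order $\delta^{-m}$, $\delta^{-n}$ or $\delta^{-(2n-1)}$. Sharp constants and explicit exponents for particular multivariable designs are not determined here.

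## Appendix

Two auxiliary facts are proved first.

**Lemma A1.** *Let the entries of $f$ solve a monic homogeneous linear differential equation of fixed order with bounded constant coefficients. Let $I$ have length $\delta\le1$. For fixed $j$ and $k$, and every $\tau$ within distance $k\delta$ of $I$,*

$$
|f^{(j)}(\tau)|\lesssim\delta^{-j}\langle f\rangle_I .
$$

*Proof.* Rescale $I$ to $[0,1]$. The coefficients remain in a compact set. The $L_2[0,1]$ norm of a solution is continuous in the coefficients and the initial data, and is positive for unit initial data. By compactness it dominates the initial data, and hence each derivative on $[-k,k+1]$. ∎

The difference $S_p-S_q$ is annihilated by $s\,a_p(s)a_q(s)$. Writing $M_j(p)=H_pA_p^jB_p$, we obtain, for fixed $j,k$ and $T\le1$,

$$
|M_j(p)-M_j(q)|\lesssim\frac{\beta_T}{T^{j+1}},\qquad \max_{|t|\le T}|\dot S_p-\dot S_q|\lesssim\frac{\beta_T}T,\qquad\beta_{kT}\lesssim\beta_T. \tag{A1}
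$$

Let $N=2n+\dim\zeta$. Extend signals by zero to $t<0$ and define

$$
(\mathcal Af)(t)=\frac1T\int_{t-2T}^{t-T}f(\tau)\,d\tau,\qquad\mathcal Q=(1-\mathcal A)^N .
$$

**Lemma A2.** *Let $T\le1$, and let $\mu$ be locally bounded with $\|\bar\mu\|\le T$. Drive the noise-free loop (1), (2) of $p$ from rest, with $K_rr$ replaced by $\mathcal Q\mu$. Then every $q\in\mathcal P$ explains the resulting record on $[0,\infty)$, from zero initial state, with noise level $C\beta_T(p,q)$.*

*Proof.* Since (2) stabilizes $q$, the pair $(H_q,A_q)$ is detectable. By compactness, there are bounded $L_q$ such that the matrices $A_q-L_qH_q$ lie in a compact set of Hurwitz matrices. The observer

$$
\dot x'=A_qx'+B_qu+L_q\iota,\qquad\iota=y-H_qx',\qquad x'(0)=0,
$$

is a run of $q$ with the given record, $d=L_q\iota$ and $v=\iota$. It remains to bound $\iota$.

We have $\iota=Z(s)\mathcal Q\mu$ with $Z=V(W_p-W_q)Y$. Here $W_p,W_q$ are the plant transfer matrices, $V=I-H_q(sI-A_q+L_qH_q)^{-1}L_q$, and $Y$ is the proper closed-loop transfer matrix from $\mathcal Q\mu$ to $u$.

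The cascade of the loop and the observer realizes $Z$. Hence $Z=\sum_{i<N}Z_is^i/\pi(s)$, where $\pi$ lies in a compact set of monic Hurwitz polynomials of degree $N$. Expansion of $\pi Z$ at infinity shows that $Z_i$ depends linearly, with bounded coefficients, on the differences $M_j(p)-M_j(q)$ with $j\le N-1-i$. By (A1),

$$
|Z_i|\lesssim\beta_TT^{i-N}.
$$

The kernel of $(1-\mathcal A)/s$ has $L_1$ norm $3T/2$. For $0\le k\le N$, the operator

$$
\frac{s^k}\pi\mathcal Q=\frac{s^N}\pi\Big(\frac{1-\mathcal A}s\Big)^{N-k}(1-\mathcal A)^k
$$

therefore has $L_\infty$ gain $O(T^{N-k})$. Since $\mu=(s+l)\bar\mu$,

$$
\|\iota\|\lesssim\sum_{i<N}\beta_TT^{i-N}\,T^{N-i-1}\,\|\bar\mu\|\lesssim\beta_T.\qquad∎
$$

### Proof of Proposition 1

Let $X=\mathrm{col}(x,\zeta)$, $B_\Sigma=\mathrm{col}(B,G_u)$ and $\mu=u-\theta^{\rm T}\omega=(s+l)\sigma_p$. Then

$$
\dot X=A_\Sigma X+B_\Sigma(K_rr+\mu)+O(\varepsilon). \tag{A2}
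$$

Thus $X-X_{ref}=(sI-A_\Sigma)^{-1}B_\Sigma(s+l)\sigma_p+O(\varepsilon)$. Proper filters that decay faster than $e^{-\lambda t}$ are bounded in $[\cdot]_t$. This gives the first inequality in (5).

For the second, put $\tilde u=u-u_{ref}$ and use, in order,

$$
B\bar{\tilde u}=e-(lI+A)\bar e-\bar d,
$$

$$
\zeta-\zeta_{ref}=(sI-F)^{-1}\big[G_u(s+l)\bar{\tilde u}+G_y(He+v)\big],
$$

$$
\sigma_p=\bar{\tilde u}-K_x(\bar w-\bar w_{ref}).
$$

Similarly, the identity $B\bar u=x-e^{-lt}x(0)-(lI+A)\bar x-\bar d$ bounds $\bar u$, and then $w$, by $C(\|x\|_t+\varepsilon)$. Now $K_r\bar r=\bar u-K_x\bar w-\sigma_p$ gives (6). ∎

### Proof of Theorem 1

Put $\gamma=\varepsilon\delta^{-n}\le c\delta$. Fix an estimate (7), and write

$$
\tilde A=\hat A-A,\qquad\tilde B=\hat B-B,\qquad\Delta=|\tilde A|+|\tilde B|,\qquad R=\tilde A\bar x+\tilde B\bar u .
$$

The true parameters have cost $O(\varepsilon^2)$, and so does the minimizer. Subtracting the two residuals gives

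$$
\langle R\rangle_I\lesssim\varepsilon(1+\Delta),\qquad I=I_0,\ I_1,\ I_{k^*}. \tag{A3}
$$

*The pulse.* The signal $R$ obeys $\dot R=-lR+\tilde Ax+\tilde Bu$. The impulse response $\varphi$ from $u$ to $R$ satisfies $\varphi(0)=\tilde B$ and $\dot\varphi+l\varphi=\tilde Ae^{At}B$. On $[0,2\delta]$,

$$
R(t)=f(t)+\int_0^{\max(t-\delta,0)}\varphi(\tau)\,d\tau+O(\varepsilon\Delta),
$$

where $f$ is the free response. Both $f$ and the primitive of $\varphi$ are annihilated by $s(s+l)a(s)$.

By (A3) on $I_0$ and Lemma A1, $f=O(\varepsilon(1+\Delta))$ on $I_1$. Then (A3) on $I_1$ and Lemma A1 give $|\varphi^{(j)}|\lesssim\varepsilon(1+\Delta)\delta^{-j-1}$ on $[0,\delta]$. In particular,

$$
|\tilde B|\lesssim\varepsilon(1+\Delta)\delta^{-1},\qquad|\tilde AA^jB|\lesssim\varepsilon(1+\Delta)\delta^{-j-2},\quad j<n. \tag{A4}
$$

Controllability yields $\Delta\lesssim(1+\Delta)\gamma/\delta$. For small $c$ it follows that $\Delta\lesssim\gamma/\delta$. Hence the estimate lies in a fixed compact neighborhood of $\mathcal P$ in $\mathcal D$, and $\tilde\theta=\hat\theta-\theta$ satisfies $|\tilde\theta|\lesssim\Delta$. This proves part 3.

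*The window $I_{k^*}$.* Write $\sigma=\sigma_p$. On $[0,2\delta]$ we have $|\sigma|\le C_1\delta$. Let $t^*\le\infty$ be the first time at which $|\sigma|=2C_1\delta$, and work on $[0,t^*)$.

By (5), $\omega$ is bounded and $x=x_{ref}+O(\delta)$. Since $x_{ref}$ is uniformly Lipschitz, $x$ varies by $O(\delta)$ on intervals of length at most $2\delta$. By (1), the integral of $u$ over any such interval is $O(\delta)$. With $\xi=x(k^*\delta)$, the choice of $k^*$ gives

$$
\|x\|_t\le|\xi|+O(\delta),\qquad t\in I_k. \tag{A5}
$$

On $I_{k^*}$, split $R$ into its free response from time $k^*\delta$ and its forced response. The forced response is $O(\varepsilon)$, by integration by parts with $\varphi=O(\varepsilon/\delta)$, $\dot\varphi=O(\varepsilon/\delta^2)$ and $\int u=O(\delta)$. Applying (A3) and Lemma A1 to the free response gives

$$
|\tilde AA^j\xi|\lesssim\varepsilon\delta^{-j-1}\le\gamma,\qquad j<n. \tag{A6}
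$$

Define $\psi$ by

$$
\psi^{\rm T}A^jB=0\quad(j\le n-2),\qquad\psi^{\rm T}A^{n-1}B=1. \tag{A7}
$$

By (A4), $\tilde B=O(\gamma)$ and $\tilde A=z\psi^{\rm T}+O(\gamma)$, where $z=\tilde AA^{n-1}B$. Thus (A6) gives $|z|\,|\psi^{\rm T}A^j\xi|\lesssim\gamma$ for $j<n$. By (A7), the rows $\psi^{\rm T}A^j$ form an invertible matrix, whose inverse is bounded on $\mathcal P$. Therefore $\Delta|\xi|\lesssim\gamma$. Together with (6), (A5) and $\Delta\delta\lesssim\gamma$, this yields

$$
|\tilde\theta^{\rm T}\bar\omega|+\delta|\tilde\theta^{\rm T}\omega|\lesssim\gamma. \tag{A8}
$$

*The closed loop.* For $t\ge2\delta$, the law (8) gives

$$
\dot\sigma=-(l+\delta^{-1})\sigma+\tilde\theta^{\rm T}\omega+\delta^{-1}\tilde\theta^{\rm T}\bar\omega .
$$

By (A8), $|\sigma(t)|\le C_1\delta e^{-l(t-2\delta)}+C\gamma$. For small $c$ this is at most $\frac32C_1\delta$, so $t^*=\infty$. Part 1 follows from (5). Part 2 follows from (A8) and $u=\hat\theta^{\rm T}\omega-(\sigma-\tilde\theta^{\rm T}\bar\omega)/\delta$. ∎

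### Proof of Proposition 2

Start $p$ without noise at the initial state of the given ideal run. Generate the reference by

$$
r=r^*-K_r^{-1}(1-\mathcal Q)\mu,\qquad\mu=u-\theta_p^{\rm T}\omega, \tag{A9}
$$

where $K_r$ belongs to $p$. The operator $1-\mathcal Q$ is a polynomial in $\mathcal A$ without constant term. Hence $r(t)$ depends only on the run up to time $t-T$, and (A9) defines $r$ successively on intervals of length $T$.

Suppose that $|r|\le1$ on $[0,jT]$. By causality, the hypothesis and (5), $\|\sigma_p\|_{jT}\le C\delta$. Since $\mu=(s+l)\sigma_p$,

$$
|\mathcal A\mu(t)|\le(2/T+l)\|\sigma_p\|_{t-T}.
$$

Thus $|r-r^*|\lesssim\delta/T$ on $[0,(j+1)T]$. For large $C_0$, induction gives $\|r\|\le1$ and $\|\bar\mu\|=\|\sigma_p\|\le T$. From now on, $r$ is a fixed function of time.

By (A9), $u=K_xw+K_rr^*+\mathcal Q\mu$. The record is therefore the sum of the given ideal record and a record of the kind in Lemma A2. Adding the two explanations gives a run of $q$ with noise level $\varepsilon_1$ and the same record on $[0,t_1]$. If $t_1<\infty$, extend its noise by $d=0$ and constant $v$. The controller receives the same $(y,r)$ on $[0,t_1]$, so this is its closed-loop run with $q$ on that interval.

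Finally, $\bar r-\bar r^*=-K_r^{-1}(1-\mathcal Q)\sigma_p$, and $\bar w-\bar w^*$ is the response of the ideal loop to $\mathcal Q\sigma_p$. Hence $|\bar\omega(t)-\bar\omega^*(t)|\lesssim[\sigma_p]_t$. Now (4) and (5) give (9). ∎

### Proof of Theorem 2

Write $\kappa(t)=\delta e^{-\lambda t}+\rho$, so that $\varepsilon\le\kappa\le2\delta$.

*Part 1.* Take $p,q,t$ and an ideal run as in $\mathrm P(C\delta,C\rho,\varepsilon/C)$. Halve the run and its explanation. Apply Proposition 2, with $2\delta$ in place of $\delta$, to the controller for $\{p,q\}$. For large $C$ we have $T\le C\delta\le1$ and $\varepsilon_1\le\varepsilon$. Both errors then obey (3), so the right side of (9) is $O(\kappa(t))$. Enlarging $C$ proves the claim.

*Part 2.* Let the noise level be $\varepsilon'=\varepsilon/C$, where $C$ is fixed last.

*(i) The controller.* Apply $u=0$ on $I_0$ and $u=\mathbf e_i$ on $I_i$ for $1\le i\le n_u$.

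At $t_0=(n_u+1)\delta$, select by any fixed rule a model $q$ and a run $x'$ of it that $\varepsilon'$-explains the record so far. The true model shows that this is possible. Continue $x'$ with $d=0$ until $|y-H_qx'|=2\varepsilon'$, then select again, and so on. The current model thus always $2\varepsilon'$-explains the whole past record.

With $\hat\theta=\theta_q$ and $\mathrm{sat}(z)=z/\max(1,|z|)$, apply

$$
u=\hat\theta^{\rm T}\omega-U_0\,\mathrm{sat}\big((\bar u-\hat\theta^{\rm T}\bar\omega)/\varepsilon\big). \tag{A10}
$$

The selection times do not accumulate. Indeed, on a bounded time interval all signals are bounded, all selected runs are uniformly Lipschitz, and $y$ is uniformly continuous. Between selections, $|y-H_qx'|$ must grow by at least $\varepsilon'$.

Let $p$ be the true model, $\sigma=\sigma_p$ and $\tilde\theta=\hat\theta-\theta_p$. On $[0,t_0]$ we have $|\sigma|\lesssim\delta$. Work up to the first time at which $|\sigma|=1$. There $\omega$ is bounded by (5), independently of $U_0$. Fix $U_0$ to be at least three times the resulting bound on $|\tilde\theta^{\rm T}\omega|$. Then $|u|\lesssim1$.

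*(ii) Every selected $q$ satisfies $\beta_\delta(p,q)\lesssim\varepsilon'$.* Remove the noise from the true run and from the selected run, keeping the input. On $[0,t_0]$ their outputs differ by $O(\varepsilon')$. On $I_i$ this difference coincides with a solution $f_i$ of $s\,a_p(s)a_q(s)f_i=0$, and

$$
f_i(t)-f_{i-1}(t)=(S_p-S_q)(t-i\delta)\,(\mathbf e_i-\mathbf e_{i-1}),\qquad\mathbf e_0:=0 .
$$

By Lemma A1, $f_{i-1}=O(\varepsilon')$ on $I_i$ as well. The claim follows.

*(iii) The feedforward gain is nearly correct.* Let $\tilde K_r$ be the difference between the gains $K_r$ of $q$ and $p$. Take the ideal run of $p$ from rest with a constant unit reference, on $[0,k\delta]$ with $k\delta\le1$.

Its input and the derivative of its input are bounded. Under that input, the outputs of $p$ and $q$ from rest therefore differ by $O(\beta_{k\delta})$. By (A1) and (ii), both this difference and $\beta_\delta$ are at most $\varepsilon$ if $C$ is large in terms of $k$.

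In this run $\bar w(k\delta)=O(k^2\delta^2)$ and $\bar r(k\delta)=k\delta r+O(k^2\delta^2)$. The pair condition gives $|\tilde K_r|\le2/k+O(k\delta)$. Choosing first $k$ and then $C$ large, we obtain

$$
|\tilde K_rK_r^{-1}|\le1/4. \tag{A11}
$$

*(iv) The pair condition applies to the actual run.* Fix $t\ge t_0$ and let $q$ be the current model. On $[0,t]$ define $r^\circ=K_r^{-1}(u-K_xw)$, using the true gains. Then $|r^\circ|\le C_2$ for some $C_2\ge1$.

By (A2), the noise-free loop (1), (2) with data $(x(0),r^\circ)$ has signals $(u^\circ,w^\circ)=(u,w)+O(\varepsilon')$. Absorbing these differences into $d$ and $v$ shows that $q$ explains its record with noise $O(\varepsilon')$. Divide this run and its explanation by $C_2$. The pair condition then gives $|\tilde\theta^{\rm T}\bar\omega^\circ(t)|\le C_2\kappa(t)$.

Since $\bar r^\circ-\bar r=K_r^{-1}\sigma$, it follows from (A11) that, for some $C_3\ge1$,

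$$
|\tilde\theta^{\rm T}\bar\omega(t)|\le C_3\kappa(t)+|\sigma(t)|/4. \tag{A12}
$$

*(v) The error bound.* By (A10),

$$
\dot\sigma=-l\sigma+\tilde\theta^{\rm T}\omega-U_0\,\mathrm{sat}\big((\sigma-\tilde\theta^{\rm T}\bar\omega)/\varepsilon\big).
$$

Suppose that $|\sigma|\ge4C_3\kappa$. Then $|\tilde\theta^{\rm T}\bar\omega|\le|\sigma|/2$ by (A12). The saturation is active, and its inner product with $\sigma$ is at least $|\sigma|/3$. By the choice of $U_0$, we have $\frac d{dt}|\sigma|\le-l|\sigma|$ at almost all such times.

Since $e^{lt}\kappa(t)$ increases and $|\sigma(t_0)|\lesssim\delta$, we conclude that $|\sigma|\lesssim\kappa$. For large $C$, $|\sigma|$ therefore never reaches 1. Finally, (5) gives $|e|\lesssim\kappa$. ∎

### Proof of Theorem 3

*Part 1.* For Class S, apply Theorem 1 with $\delta$ divided by a constant.

For the other classes put $\gamma=\varepsilon\delta^{-\nu}$. Let $\beta_\delta(p,q)\le\varepsilon$. Let an ideal run $x$ of $p$ be $\varepsilon$-explained on $[0,t]$ by a run $x'$ of $q$, with the same reference. We show that

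$$
|(\theta_p-\theta_q)^{\rm T}\bar\omega(t)|\lesssim\gamma\qquad\text{if }t\ge\delta. \tag{A13}
$$

For $t<\delta$ the left side is $O(\delta)$. Hence (A13) gives $\mathrm P(C\delta,C\gamma,\varepsilon)$. Theorem 2 then proves part 1, after $\delta$ and $\varepsilon$ are rescaled by constants.

Fix $\tau\le t$ and an interval of length $\delta$ in $[0,t]$ that contains $\tau$. The ideal input is bounded, so by (A1) the forced output responses of the two plants from time $\tau$ differ by $O(\varepsilon)$ on this interval. The same is then true of their free responses. By Lemma A1, for each fixed $j$,

$$
|H_pA_p^jx(\tau)-H_qA_q^jx'(\tau)|\lesssim\varepsilon\delta^{-j}. \tag{A14}
$$

*Class F$_m$.* Here $H=I$, so $x-x'=O(\varepsilon)$ and $|(A_p^j-A_q^j)x|\lesssim\varepsilon\delta^{-j}$. The rows $h^{\rm T}A^k$ with $k\le k_0:=n-m-1$ are common to all models. For $k_0<k<n$,

$$
h^{\rm T}(A_p^k-A_q^k)x=h^{\rm T}A_p^{k_0}\big(A_p^{k-k_0}-A_q^{k-k_0}\big)x=O(\gamma).
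$$

Thus $\mathcal O_px-\mathcal O_qx'=O(\gamma)$ on $[0,t]$, where $\mathcal O$ is the invertible matrix with rows $h^{\rm T}A^k$, $k<n$.

In the coordinates $\mathcal Ox$, every ideal loop is the same stable system $\chi(s)x_1=\chi(0)r$. So the ideal run $x'_{ref}$ of $q$ from $x'(0)$ satisfies $\mathcal O_qx'_{ref}-\mathcal O_px=O(\gamma)$. Hence $x'-x'_{ref}=O(\gamma)$ on $[0,t]$, and $\sigma_q(t)=O(\gamma)$ by (5). Since $\sigma_p=0$, identity (4) gives (A13).

*Class O.* Let

$$
D=b_pa_q-b_qa_p=a_pa_q(W_p-W_q).
$$

The coefficient of $s^i$ in $D$ involves only $M_j(p)-M_j(q)$ with $j\le2n-1-i$. By (A1), all coefficients except $D(0)$ are $O(\gamma)$. Also $D=b_p(a_q-a_p)-a_p(b_q-b_p)$. The Sylvester matrix of $(a_p,b_p)$ has a bounded inverse on $\mathcal P$, and $\theta$ is Lipschitz on $\mathcal P$. Therefore

$$
|\theta_p-\theta_q|\lesssim|D(0)|+\gamma .
$$

Since $a_q(A_q)=0$, the estimates (A14) with exponents up to $2n-1$ give $H_pA_p^ja_q(A_p)x(\tau)=O(\gamma)$ for $j<n$. By observability, $a_q(A_p)x(\tau)=O(\gamma)$. As $D(A_p)=b_p(A_p)a_q(A_p)$ and $x$ is bounded, we get $|D(0)|\,|x(\tau)|\lesssim\gamma$.

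It follows that $|\theta_p-\theta_q|\,\|x\|_t\lesssim\gamma$. Applying (6) to the ideal run gives (A13).

*Parts 2 and 3.* The upper bound on $E(\varepsilon)$ is part 1 with $\delta\asymp\varepsilon^{1/(\nu+1)}$. It remains to prove the lower bounds.

*The case $\nu=0$.* Take a noise-free closed-loop run $x$ from rest, and a constant vector $\xi$ with $|\xi|=c\varepsilon$. Then $x+\xi$ is a run of the same plant with the same record, $d=-A\xi$ and $v=-H\xi$. The difference of the two tracking errors tends to $\xi$. This proves both lower bounds.

*A hard segment for $\nu\ge1$.* Every rich family contains a segment $p_\eta$, $0\le\eta\le\eta_0$, such that

$$
M_j(p_\eta)=M_j(p_0)\ \ (j<\nu),\qquad|K_r(p_\eta)-K_r(p_0)|\asymp\eta. \tag{A15}
$$

As $K_r=\chi(0)/b(0)$, the second property holds for small $\eta_0$ whenever $b(0)$ changes at a nonzero rate. The segments are as follows.

- In Class F$_m$, replace $g_{n-m}$ by $g_{n-m}+\eta$. This leaves $A^jB$ unchanged for $j<m$, while $b(0)=g_1\cdots g_n$.

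- In Class S, $\deg b\ge1$ provides an index $1\le i\le n-1$ with $h^{\rm T}A^{i-1}B\ne0$. Put $A_\eta=A+\eta A^iB\psi^{\rm T}$, with $\psi$ from (A7). Then $A_\eta^jB=A^jB$ for $j<n$, and $A_\eta^nB=A^nB+\eta A^iB$. Hence $a_\eta=a-\eta s^i$. Writing $a=\sum a_ks^k$, we have $b(0)=\sum_{k=1}^na_kh^{\rm T}A^{k-1}B$. This changes by $-\eta h^{\rm T}A^{i-1}B$.

- In Class O, solve $b\alpha_1-a\alpha_2=1$ with $\deg\alpha_1,\deg\alpha_2<n$. Put $a_\eta=a+\eta\alpha_1$ and $b_\eta=b+\eta\alpha_2$. Then $b/a-b_\eta/a_\eta=\eta/(aa_\eta)$, which gives the first property. The number $\alpha_2(0)$ is a rational function of the coefficients of $(a,b)$. It is nonzero when $b=s$ and $a(0)\ne0$, so it is nonzero at some interior point of $\mathcal P$. Take that point as $p_0$.

By (A15) and the Taylor series of the step responses, for $t\le1$,

$$
|S^{(k)}_{p_\eta}(t)-S^{(k)}_{p_0}(t)|\lesssim\eta\,t^{\nu+1-k},\qquad k=0,1,2. \tag{A16}
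$$

*The ultimate error.* Put $p=p_0$, $q=p_\eta$ and $T=C_0\delta$. Let $\mu^*=c_1\sin(2\pi t/T)$ and $r^*=K_r^{-1}\mathcal Q\mu^*$. For a small fixed $c_1$, we have $\|r^*\|\le1/2$ and $\|\bar\mu^*\|\le T$.

By Lemma A2, $q$ explains the ideal run of $p$ from rest with reference $r^*$, for all time, with noise $O(\beta_T)$. By (A16), Proposition 2 therefore applies with $t_1=\infty$ and $\varepsilon_1\lesssim\eta T^{\nu+1}$.

The operator $\mathcal A$ averages over a full period of $\mu^*$, so $r^*=K_r^{-1}\mu^*$ for $t\ge2NT$. In steady state $\bar r^*$ has amplitude $\asymp T$. The map from $r^*$ to $w^*$ is strictly proper, so $\bar w^*$ has amplitude $O(T^2)$. Since $|\theta_p-\theta_q|\lesssim\eta$, relations (9) and (A15) give

$$
c\eta T-C\eta T^2\le\limsup_{t\to\infty}|e_p|+\limsup_{t\to\infty}|e_q|+C\eta T^{\nu+1}.
$$

For small $\delta$, one of the two upper limits is thus $\gtrsim\eta\delta$. Take $\eta=\min\{\eta_0,\ c_2\varepsilon\delta^{-\nu-1}\}$, with $c_2$ so small that $\varepsilon_1\le\varepsilon$. This proves part 2.

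*The peak error.* Let $x(0)=0$, $r\equiv1$, $d=0$, $p=p_0$ and $q=p_{\eta_0}$. Suppose that a controller ensures $\|e\|\le\delta$ for both plants whenever $\|v\|\le\varepsilon$. Put $T=c_3\varepsilon^{1/(\nu+1)}$. If $\delta\ge T$, there is nothing to prove.

Otherwise, consider the noise-free run of $p$ on $[0,T]$. By (5) and (1), the signals $x$, $w$ and $U(t)=\int_0^tu$ are $O(T)$. Since $M_0(p)=M_0(q)$, the noise-free outputs of the two plants under this input differ by

$$
\int_0^t(\ddot S_p-\ddot S_q)(t-\tau)\,U(\tau)\,d\tau=O(T^{\nu+1}),
$$

where (A16) was used. For small $c_3$ this is at most $\varepsilon$. So $q$ has a closed-loop run with the same record on $[0,T]$, using measurement noise only.

Now $\bar r(T)=T+O(T^2)$ and $\bar w(T)=O(T^2)$. For small $\varepsilon$, relations (4), (5) and (A15) give $T\lesssim\delta+\varepsilon$. Since $\nu\ge1$, we have $\varepsilon=o(T)$. Hence $\delta\gtrsim\varepsilon^{1/(\nu+1)}$. ∎
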